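# Nearly Tight Limits of Shallow Projection Generation for Nonnegative Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many variables a message-passing network can remove from a quadratic programming (QP) problem by generating an instance-specific projection, as proposed by Iwata and Futami. We consider large QPs with nonnegativity constraints and Hessian eigenvalues in $[1,\kappa]$. The linear term must satisfy a bound that holds, for example, in nonnegative least squares whenever the fit explains half of the squared norm of the target. For every depth between $2$ and $\kappa^{1/4}$, the fraction of variables that can be removed with worst-case expected relative error $1/2$ is of order $\kappa^{-1/2}$, up to a factor $\log^2\kappa$. An explicit randomized generator of depth two attains this fraction. The impossibility result allows unlimited width, node identifiers, shared randomness, and a small linear number of bits of global advice. It also shows that, for large $\kappa$, removing one percent of the variables requires the same order of depth as removing all but one.

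## 1 Introduction

Projection methods shrink a QP with $N$ variables by restricting it to a $K$-dimensional subspace. The subspace can be random [5], or learned and shared across instances [2, 4]. Iwata and Futami [1] generate it separately for each instance with a graph neural network (GNN). With four layers and $K=30$, they report good solutions over a range of problem sizes, including regression with nonnegative coefficients.

Their theory concerns the gap between training and test performance. It leaves open how good the best generator is. Standard locality arguments do not answer this question, because the projected QP is solved globally. When $K$ is close to $N$, the solver does almost all of the work, and the network only has to find a few harmless linear relations among the variables.

We show that nonnegativity constraints make even this task hard. Our contributions concern nonnegative QPs that satisfy Assumption 4.1, with $N$ large.

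1) We construct a depth-two generator that removes a fraction of order $\kappa^{-1/2}$ of the variables at small constant relative error. Selecting a subset of the variables can guarantee only order $\kappa^{-1}$.
2) We prove that no depth-$L$ generator can guarantee more than $O\big((\kappa^{-1/2}+L^2/\kappa)\log^2\kappa\big)$. Thus depth two is nearly as good as depth $\kappa^{1/4}$.
3) For fixed $\beta>0$ and large $\kappa$, we show that the depth required for relative error $\varepsilon\le1/2$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ for every $K$ from $1$ to $(1-\beta)N$.

We also show that the constraints are essential. Without them, depth $O(\log\kappa)$ and a few bits of advice suffice to remove a fraction of order $1/\log\kappa$.

## 2 Related work

Generalization bounds for learned projections are known for linear programs [2, 3] and QPs [1, 4]. GNNs can approximate QP solutions [6] and simulate interior-point methods [7], with a number of message-passing steps that may grow with the problem size.

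Loukas [8] transfers lower bounds from distributed computing to GNNs. The chain-shaped quadratic behind $\sqrt\kappa\log(1/\varepsilon)$ lower bounds is classical [9], and is used for decentralized optimization by Scaman et al. [10]. Locality also limits learned sparse factorizations [11], power-flow predictors [12], and multiscale finite element spaces [13]. Section 4 compares the closest of these results with ours.

We borrow several ingredients. Expressing a variable through its row of the Hessian comes from algebraic multigrid [14]. For Laplacian matrices, a related elimination removes a constant fraction of the variables [15]. Our hard instances combine the chain of [9] with a Nisan–Wigderson-type design [16] and the local marginal constraints of graphical models [17]. Bounding the distance to a subspace by averaging over an orthogonal system is standard in the theory of widths [18].

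## 3 Proposed Method

### 3.1 Problem Formulation

An instance $\pi=(Q,c)$, with $Q$ positive definite, is the problem

$$u^*=\min_{x\in\mathbb R^N,\ x\ge0}F(x),\qquad F(x)=\tfrac12x^\top Qx+c^\top x .$$

This is the QP of [1] with $A=-I$ and $b=0$. Let $x^*$ be its minimizer, and put $\mu=Qx^*+c$. The optimality conditions are $x^*\ge0$, $\mu\ge0$ and $\mu^\top x^*=0$. Write $\|x\|_Q^2=x^\top Qx$ and

$$R=\|x^*\|_Q^2=-c^\top x^*=2|u^*|.$$

For every $x\ge0$,

$$F(x)-u^*=\mu^\top(x-x^*)+\tfrac12\|x-x^*\|_Q^2,\qquad \mu^\top(x-x^*)\ge0. \tag{1}$$

### 3.2 Dimensionality Reduction via Projection

For $P\in\mathbb R^{N\times K}$, let $u(P,\pi)=\min\{F(Py):Py\ge0\}$. We use the relative error of [1],

$$\mathrm{Err}=\frac{u(P,\pi)-u^*}{|u^*|}=1-\frac{u(P,\pi)}{u^*}\in[0,1].$$

Error one is the quality of the trivial solution $x=0$. Only the column span of $P$ matters, so passing to an orthonormal basis of that span changes nothing.

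### 3.3 Projection Generation Models

The graph of $\pi$ joins variables $i\ne k$ when $Q_{ik}\ne0$. The constraint nodes of [1] are leaves here and can be ignored. The *$L$-view* of $i$ consists of the index $k$, the number $c_k$ and the $k$th row of $Q$, for every $k$ within distance $L$ of $i$.

A *depth-$L$ generator* computes row $i$ of $P$ as an arbitrary measurable function of $i$, its $L$-view, and a shared random seed independent of $\pi$. It may be designed for given $N$, $K$ and $\kappa$. A generator *with $J$ bits of advice* also gives every node the same $J$-bit string, which may depend arbitrarily on $\pi$ and the seed. Generators have no advice unless stated otherwise.

This definition covers the $L$-layer GNN of [1] at any width and with any weights. Independent training data can be included in the seed. Advice covers pooling layers and virtual nodes that broadcast at most $J$ bits in total.

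### 3.4 A Depth-Two Generator

There are two simple ways to remove variable $i$. Setting it to zero has a cost proportional to $Q_{ii}$. Imposing $(Qx)_i=0$ has an average cost proportional to $\kappa/Q_{ii}$, and may violate $x_i\ge0$. We interpolate between the two rules at the scale $\sqrt\kappa$. To restore feasibility, each pair of removed variables shares one new slack variable.

**Algorithm 1.** The parameters satisfy $1/N\le\beta\le1/(8\sqrt\kappa)$ and $(1-\beta)N\le K\le N$.

1. Put $w_i=Q_{ii}+\sqrt\kappa$. Call $k$ *eligible* if $\sum_{i\ne k}Q_{ik}^2/w_i\le8\kappa$.
2. Partition the variables uniformly at random into groups of two, with one singleton if $N$ is odd. Let $g(i)$ be the group of $i$.
3. Select each group independently with probability $\rho=8\beta$. Let $T$ be the set of eligible variables in selected groups.
4. Put $K_2=\lfloor5\beta N\rfloor$ and $K_1=K-K_2$. Draw independent standard Gaussian vectors $\phi_k\in\mathbb R^{K_1}$ for the variables and $\psi_g\in\mathbb R^{K_2}$ for the groups.
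5. Output the rows
$$p_k=(\phi_k,\,0)\quad(k\notin T),\qquad p_i=\Big(-\frac1{w_i}\sum_{k\notin T}Q_{ik}\phi_k,\ \frac{\psi_{g(i)}}{\sqrt{w_i}}\Big)\quad(i\in T).$$

All random choices belong to the seed. Eligibility is determined by the 1-view, so each row is determined by the 2-view.

## 4 Theoretical Analysis

For $\kappa\ge2$, let $\Pi(N,\kappa)$ be the set of nonnegative QPs in $N$ variables that satisfy the following assumption.

**Assumption 4.1.** i) $I\preceq Q\preceq\kappa I$ and $u^*<0$. ii) The positive part of $c$ satisfies $\|c_+\|^2\le4\kappa|u^*|$.

Part ii) holds when $c\le0$. It also holds for $\min_{x\ge0}\frac12\|Xx-b\|^2$ when the optimal squared residual is at most $\|b\|^2/2$. Indeed, in that case $\|c\|^2\le\kappa\|b\|^2\le4\kappa|u^*|$.

**Theorem 4.2.** Let $1/N\le\beta\le1/(8\sqrt\kappa)$ and $(1-\beta)N\le K\le N$. On every $\pi\in\Pi(N,\kappa)$, Algorithm 1 satisfies

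$$\mathbb E\,\mathrm{Err}\le6720\,\beta\sqrt\kappa+\frac{34}{\beta N}.$$

**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $\kappa\ge2$, $L\ge1$, $\beta\in(0,1)$ and $\Lambda=\log(2/\beta)$. There are $N_0$ and $\gamma>0$, depending only on $\beta$ and $L$, such that for each $N\ge N_0$ there are distributions $\mathcal D_1,\mathcal D_2$ on $\Pi(N,\kappa)$ for which the following holds. Every depth-$L$ generator with $K\le(1-\beta)N$ columns and at most $\gamma N$ bits of advice satisfies each bound below with probability at least $1-e^{-\gamma N}$.

i) For $\pi\sim\mathcal D_1$,
$$\mathrm{Err}\ge1-C\Big(\frac{\Lambda^4}{\beta^2\kappa}+\frac{\Lambda^2L^2}{\beta\kappa}\Big).$$

ii) For $\pi\sim\mathcal D_2$, provided that $\kappa\ge C\Lambda^2/\beta$,
$$\mathrm{Err}\ge\frac{\beta}{C\Lambda}\,e^{-CL/\sqrt\kappa}.$$

The proofs are in Appendices A and B.

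**Implications.** Define the *removable fraction* $\beta^*(\kappa,L)$ as the supremum of those $\beta\in(0,1)$ with the following property. For all large $N$, some depth-$L$ generator with $\lfloor(1-\beta)N\rfloor$ columns has expected error at most $1/2$ on every instance of $\Pi(N,\kappa)$.

**Corollary 4.4.** There are absolute constants $c_1,C_1>0$ such that, for all $\kappa\ge2$ and $L\ge2$,

$$\frac{c_1}{\sqrt\kappa}\le\beta^*(\kappa,L)\le C_1\Big(\frac1{\sqrt\kappa}+\frac{L^2}{\kappa}\Big)\log^2\kappa .$$

*Proof.* For the left inequality, take $\beta=1/(30000\sqrt\kappa)$ and apply Theorem 4.2 with $2\beta$, which absorbs the rounding. If $\beta<1$ exceeds the right side and $C_1$ is large, then $\Lambda\le\frac32\log\kappa$. Theorem 4.3 i) then gives $\mathrm{Err}\ge3/4$ with probability tending to one. ∎

**Corollary 4.5.** Fix $\beta\in(0,1)$. Let $\kappa$ be sufficiently large in terms of $\beta$, let $0<\varepsilon\le1/2$, and let $1\le K(N)\le(1-\beta)N$. The least depth at which $K(N)$ columns give expected error at most $\varepsilon$ throughout $\Pi(N,\kappa)$, for all large $N$, is $\Theta(\sqrt\kappa\log(1/\varepsilon))$. The constants depend only on $\beta$.

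*Proof.* Theorem 4.3 i) forces $L\ge c_\beta\sqrt\kappa$, and ii) forces $L\ge\sqrt\kappa\,(\log(1/\varepsilon)-C_\beta)/C$, for some $c_\beta,C_\beta>0$. Together these give the lower bound.

For the upper bound, run accelerated projected gradient descent from zero, with step $1/\kappa$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By [21, Theorem 10.42], its $L$th iterate $x^L\ge0$ satisfies

$$F(x^L)-u^*\le(1-\kappa^{-1/2})^L\big(|u^*|+\tfrac12\|x^*\|^2\big)\le2e^{-L/\sqrt\kappa}|u^*|.$$

Each entry of $x^L$ is a function of the $L$-view, so $x^L$ can be used as a column of $P$. ∎

Algorithm 1 improves on variable selection, which includes the Rand baseline of [1]. Take $Q=\kappa I-(\kappa-1)\mathbf 1\mathbf 1^\top/N$ and $c=-\mathbf 1$. The optimum on any $(1-\beta)N$ coordinates is a constant vector, and its error is $\beta\kappa/(1+\beta(\kappa-1))$. This is close to one when $\beta\gg1/\kappa$.

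The next result, proved in Appendix C, shows that Theorem 4.3 fails without constraints.

**Proposition 4.6.** Consider unconstrained QPs with $I\preceq Q\preceq\kappa I$ and $c\ne0$. For every integer $\nu\ge1$ and every $K\ge(1-\frac1{2\nu})N+2$, some depth-$L$ generator with $\lceil\log_2\nu\rceil$ bits of advice satisfies

$$\mathbb E\,\mathrm{Err}\le8\kappa\exp\big(-4L\kappa^{-1/(2\nu)}\big).$$

With $\nu=\lceil\log\kappa\rceil$, depth $O(\log\kappa)$ removes a fraction of order $1/\log\kappa$. Under nonnegativity constraints, the same resources remove only $O(\kappa^{-1/2}\log^2\kappa)$.

**Comparison with existing work.** The bounds of [1, 4] control estimation error. Theorem 4.3 concerns approximation error, and holds even if the instance distribution is known exactly. More training data cannot reduce it.

The lower bounds of [9, 10, 12] concern methods that output a prediction directly, with no global solve afterwards. Ye [13] is closest in allowing such a solve. That work treats elliptic equations, and spaces assembled from a bounded number of locally supported functions per region. Our columns may have arbitrary supports, and there may be $(1-o(1))N$ of them. Proposition 4.6 shows that no unconstrained quadratic, including the classical chain, can give Theorem 4.3. We know of no earlier bound on the removable fraction for constrained QPs.

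## 5 Conclusion

Under Assumption 4.1 and for large $N$, generators of any depth from $2$ to $\kappa^{1/4}$ can remove a fraction $\kappa^{-1/2}$ of the variables of a nonnegative QP, and no more up to a factor $O(\log^2\kappa)$. The large reductions observed in [1] must therefore rely on structure beyond conditioning. Our hard instances are sparse, so they do not contradict those experiments, whose graphs are dense.

Algorithm 1 serves to locate the threshold. It uses indices and shared randomness, and we do not claim that the architecture of [1] realizes it or that it saves running time. Three questions remain open: whether the logarithmic factor is needed, what $\beta^*$ is for depths between $\kappa^{1/4}$ and $\kappa^{1/2}$, and whether Theorem 4.2 holds without Assumption 4.1 ii).

## Appendix A: Proof of Theorem 4.2

### A.1 A second-moment inequality

The following lemma is a form of the discrete Skorokhod isometry [20]. For a function $X$ of binary variables $\chi_g$, write $\partial_gX=X|_{\chi_g=1}-X|_{\chi_g=0}$.

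**Lemma A.1.** Let the $\chi_g$ be independent Bernoulli($\rho$) variables. For each $g$, let $X_g$ be a vector-valued function of $\chi$ that does not depend on $\chi_g$. Then

$$\mathbb E\Big\|\sum_g(\chi_g-\rho)X_g\Big\|^2\le\rho\sum_g\mathbb E\|X_g\|^2+\rho^2\sum_{g\ne g'}\mathbb E\|\partial_{g'}X_g\|^2 .$$

*Proof.* Expand the square. A diagonal term has expectation $\rho(1-\rho)\mathbb E\|X_g\|^2$. For $g\ne g'$, condition on all variables other than $\chi_g,\chi_{g'}$. Then $X_g$ is affine in $\chi_{g'}$, and $X_{g'}$ is affine in $\chi_g$. The cross term therefore has expectation $\rho^2(1-\rho)^2\,\mathbb E\langle\partial_{g'}X_g,\partial_gX_{g'}\rangle$. Apply $\langle a,b\rangle\le(\|a\|^2+\|b\|^2)/2$ and sum over ordered pairs. ∎

### A.2 A feasible point in the generated subspace

Since $Q^2\preceq\kappa Q$, we have $\sum_k\sum_{i\ne k}Q_{ik}^2/w_i\le\kappa N$. Hence at least $7N/8$ variables are eligible. The hypotheses also give $N\ge8$, $\rho\sqrt\kappa\le1$ and $1/(N-1)\le\rho$.

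Condition on the partition. The number of selected groups has mean and variance at most $4.5\beta N$. The size of $T$ has mean at least $7\beta N$ and variance at most $16\beta N$. By Chebyshev's inequality, with probability at least $1-34/(\beta N)$, at most $K_2$ groups are selected and $N-|T|\le(1-6\beta)N\le K_1$.

On this event, the vectors $\phi_k$ with $k\notin T$ are almost surely linearly independent, and so are the vectors $\psi_g$ of the selected groups. Thus, for any real numbers $y_g$, the span of $P$ contains the point

$$x_k=x_k^*\quad(k\notin T),\qquad x_i=-\frac1{w_i}\sum_{k\notin T}Q_{ik}x_k^*+\frac{y_{g(i)}}{\sqrt{w_i}}\quad(i\in T). \tag{2}$$

We now choose the $y_g$. The point (2) is defined for every outcome, and the expectations below are not conditioned on the event above. Put

$$W=\operatorname{diag}(w_i),\qquad H=W^{-1/2}(Q-\operatorname{diag}Q)W^{-1/2},\qquad b=W^{-1/2}(Q+\sqrt\kappa I)x^* .$$

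Let $\xi_k=\sqrt{w_k}\,x_k^*$ if $k$ is eligible, and $\xi_k=0$ otherwise. Let $\chi_g$ indicate that $g$ is selected. For every variable $i$, define

$$h_{ig}=\sum_{k\in g}H_{ik}\xi_k,\qquad e_i=b_i-h_{i,g(i)}-\sum_{g\ne g(i)}\chi_gh_{ig}.$$

For $i\in T$ we have $e_i=b_i-\sum_{k\in T}H_{ik}\xi_k$, and (2) becomes $\sqrt{w_i}(x_i-x_i^*)=y_{g(i)}-e_i$.

Take $y_g=\max_{i\in g}e_i$. Let $\delta^g$ have entry $y_g-e_i$ at each eligible $i\in g$, and zero elsewhere. Then

$$x=x^*+W^{-1/2}\delta,\qquad\delta=\sum_g\chi_g\delta^g\ge0 .$$

In particular, $x$ is feasible. Note that $\delta^g$ does not depend on $\chi_g$.

### A.3 Estimate of the error

Assumption 4.1 i) gives $\|x^*\|^2\le R$ and $\|Qx^*\|^2\le\kappa R$. Using $w_i\ge\sqrt\kappa$, the bound $\|Q-\operatorname{diag}Q\|\le\kappa$, and eligibility, we obtain

$$\|b\|^2\le4\sqrt\kappa R,\qquad\|H\xi\|^2\le\kappa^{3/2}R,\qquad\Phi:=\sum_{i,k}H_{ik}^2\xi_k^2\le8\kappa R .$$

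For every partition, $\sum_{i,g}h_{ig}^2\le2\Phi$. Averaging over partitions gives $\mathbb E\sum_ih_{i,g(i)}^2\le\Phi/(N-1)\le\rho\Phi$.

Given the partition, $e_i$ has mean $b_i-(1-\rho)h_{i,g(i)}-\rho(H\xi)_i$ and variance at most $\rho\sum_gh_{ig}^2$. Therefore

$$\mathbb E\|e\|^2\le3\big(\|b\|^2+\rho\Phi+\rho^2\|H\xi\|^2\big)+2\rho\Phi\le55\sqrt\kappa R .$$

For a singleton, $\delta^g=0$. For $g=\{i,j\}$, the entries of $\delta^g$ are $(e_j-e_i)_+$ and $(e_i-e_j)_+$, with ineligible entries replaced by zero. This is a 1-Lipschitz function of $e_i-e_j$ that vanishes at zero. Consequently,

$$\sum_g\mathbb E\|\delta^g\|^2\le110\sqrt\kappa R,\qquad\sum_{g\ne g'}\mathbb E\|\partial_{g'}\delta^g\|^2\le4\Phi\le32\kappa R. \tag{3}$$

The matrix $\tilde Q=W^{-1/2}QW^{-1/2}$ has norm at most $\sqrt\kappa$. Its principal submatrix on a group has trace, and hence norm, at most $2$. Apply Lemma A.1 to $X_g=\tilde Q^{1/2}\delta^g$ for each partition. By (3),

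$$\mathbb E\Big\|\sum_g(\chi_g-\rho)X_g\Big\|^2\le220\rho\sqrt\kappa R+64\rho^2\kappa R\le284\rho\sqrt\kappa R .$$

The $\delta^g$ have disjoint supports, so $\mathbb E\|\rho\sum_gX_g\|^2\le110\rho^2\kappa R\le110\rho\sqrt\kappa R$. It follows that

$$\mathbb E\|x-x^*\|_Q^2\le2(284+110)\rho\sqrt\kappa R=788\rho\sqrt\kappa R .$$

It remains to bound the linear term in (1). Coordinatewise, $0\le\mu\le|Qx^*|+c_+$. Assumption 4.1 ii) gives $\|c_+\|^2\le2\kappa R$, so $\|\mu\|^2\le6\kappa R$. Also, $\mathbb E\|\delta\|^2=\rho\sum_g\mathbb E\|\delta^g\|^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\mu^\top(x-x^*)\le\Big(\mathbb E\sum_i\frac{\chi_{g(i)}\mu_i^2}{w_i}\Big)^{1/2}\big(\mathbb E\|\delta\|^2\big)^{1/2}\le\sqrt{660}\,\rho\sqrt\kappa R\le26\rho\sqrt\kappa R .$$

Now (1) gives $\mathbb E[F(x)-u^*]/|u^*|\le840\rho\sqrt\kappa=6720\beta\sqrt\kappa$. When $x$ lies in the span of $P$, the error is at most $(F(x)-u^*)/|u^*|$, a nonnegative quantity. Otherwise, which happens with probability at most $34/(\beta N)$, the error is at most one. ∎

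## Appendix B: Proof of Theorem 4.3

A hidden sign vector is sent along paths of length $L+1$ to many small blocks of variables. Nonnegativity forces each block to be close to a one-hot encoding of the signs it receives. These encodings span almost all dimensions, but the rows of $P$ at the blocks cannot depend on the signs.

### B.1 The instances

Let $d$ be the least positive integer with $(d+1)2^{-d}\le\beta/4$. Put

$$D=2^d,\qquad m=d2^{d-1},\qquad a=(\kappa-1)/4,\qquad\ell=L+1,\qquad\Delta=2\ell .$$

Then $5\le d=O(\Lambda)$ and $a\ge\kappa/8$. Minimality of $d$ gives $m<4d^2/\beta$. We may assume $m\le a$. Otherwise, for large $C$, part i) is vacuous and the hypothesis of ii) fails.

Let $p$ be the largest integer with $1+p\Delta(d+D)\le N$. Take $N_0$ large enough that $p\ge\max(\Delta d,8/\beta)$. The *points* are the $h=dp$ elements of $\{1,\dots,d\}\times\mathbb Z_p$. The *blocks* are the $G=\Delta p$ sets

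$$\{(i,\ j+ki):1\le i\le d\},\qquad j\in\mathbb Z_p,\quad0\le k<\Delta .$$

Each point lies in exactly $\Delta$ blocks. Distinct blocks share at most one point. Indeed, two common points give $(k-k')(i-i')\equiv0\pmod p$ with $i\ne i'$. This product has absolute value less than $p$, so $k=k'$ and then $j=j'$.

The variables, all nonnegative, are as follows:

- a source $s$;
- path variables $q_{v,\epsilon,r}$, for each point $v$, sign $\epsilon\in\{\pm1\}$ and $1\le r\le\ell$;
- block variables $z_{g,\lambda}$, for each block $g$ and label $\lambda\in\{\pm1\}^g$;
- a padding vector $x^\circ$ that brings the total to $N$.

There are $n=GD$ block variables. By the choice of $p$, we have $N\le n(1+1/p)(1+d/D)\le(1+\beta/2)n$. Hence

$$K\le(1-\beta)N\le(1-\beta/2)n. \tag{4}$$

For $t\in\{\pm1\}^h$, write $q_{v,\epsilon,0}=s\,\mathbf 1[\epsilon=t_v]$. For $v\in g$, define the marginal $M_{g,v,\epsilon}=\sum_{\lambda:\lambda_v=\epsilon}z_{g,\lambda}$. The construction has two parameters $\sigma,\tau>0$, which will satisfy

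$$\sigma\tau\le a,\qquad\sigma m\le a. \tag{5}$$

Put $\omega=\tau/\Delta$, and define $F_t=\frac12(\mathcal M+\mathcal S_t)-hs$, where

$$\mathcal M=hs^2+\sum_{v,\epsilon}\sum_{r=1}^{\ell}q_{v,\epsilon,r}^2+\omega\|z\|^2+\|x^\circ\|^2,$$

$$\mathcal S_t=a\sum_{v,\epsilon}\sum_{r=1}^{\ell}(q_{v,\epsilon,r}-q_{v,\epsilon,r-1})^2+\omega\sigma\sum_g\sum_{v\in g,\,\epsilon}(M_{g,v,\epsilon}-q_{v,\epsilon,\ell})^2+\omega(d-1)\sum_g(\mathbf 1^\top z_g)^2 .$$

The instance $\pi_t$ is the minimization of $F_t$ in the coordinates $x=(\sqrt h\,s,\ q,\ \sqrt\omega\,z,\ x^\circ)$, in which $\mathcal M=\|x\|^2$. Both distributions draw $t$ uniformly. They differ only in $\sigma$ and $\tau$.

**Lemma B.1.** Under (5), $\pi_t\in\Pi(N,\kappa)$.

*Proof.* We have $c\le0$ and $c\ne0$, so $c_+=0$ and $u^*<0$. Since $\kappa=1+4a$, it suffices to show $\mathcal S_t\le4a\mathcal M$.

Write $q_r$ for the vector $(q_{v,\epsilon,r})_{v,\epsilon}$. The first term of $\mathcal S_t$ is at most

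$$2ahs^2+4a\sum_{1\le r<\ell}\|q_r\|^2+2a\|q_\ell\|^2 .$$

By Cauchy–Schwarz, $\sum_{v\in g,\epsilon}M_{g,v,\epsilon}^2\le m\|z_g\|^2$. So the second term is at most

$$2\sigma m\,\omega\|z\|^2+2\sigma\tau\|q_\ell\|^2\le2a\omega\|z\|^2+2a\|q_\ell\|^2 .$$

The third term is at most $(d-1)D\omega\|z\|^2\le2m\omega\|z\|^2\le2a\omega\|z\|^2$. Add the three bounds. ∎

### B.2 Estimate of the distance to a subspace

Let $Z(t)\in\mathbb R^n$ have entries $Z(t)_{g,\lambda}=\mathbf 1[\lambda=t|_g]$. Then $\|Z(t)\|^2=G$.

**Lemma B.2.** If $V\subset\mathbb R^n$ is a subspace of dimension at most $(1-\beta/2)n$, then

$$\Pr_t\Big[\operatorname{dist}(Z(t),V)^2\le\frac{\beta G}{32}\Big]\le\frac8\beta\exp\Big(-\frac{\beta p}{256d}\Big).$$

*Proof.* For each block $g$ and each $S\subseteq g$, consider the vector supported on $g$ with entries $D^{-1/2}\prod_{v\in S}\lambda_v$. These vectors form an orthonormal basis of $\mathbb R^n$. The corresponding coordinate of $Z(t)$ is $D^{-1/2}\prod_{v\in S}t_v$.

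Let $U$ be the span of the basis vectors with $|S|\ge2$. Its codimension is $(d+1)G\le\beta n/4$. A set of two or more points lies in at most one block, so the characters of $t$ that occur in $U$ are all distinct. Hence $\mathbb E\langle w,Z(t)\rangle^2=1/D$ for every unit vector $w\in U$.

Let $\varphi(t)$ be the norm of the orthogonal projection of $Z(t)$ onto $U\cap V^\perp$. Then $\varphi(t)\le\operatorname{dist}(Z(t),V)$. This subspace has dimension at least $\beta n/4$, so $\mathbb E\varphi^2\ge\beta G/4$. Since $\varphi^2\le G$, the set $B=\{\varphi^2\ge\beta G/8\}$ has probability at least $\beta/8$.

Let $A=\{\varphi^2\le\beta G/32\}$. Fix $t\in B$, and let $w$ be the normalized projection of $Z(t)$. Put $\alpha_v=\sqrt2\sum_{g\ni v}\|w_g\|$, so that $\|\alpha\|^2\le2\Delta d$. For every $t'\in A$,

$$\sqrt{\beta G/32}\le\varphi(t)-\varphi(t')\le\langle w,Z(t)-Z(t')\rangle\le\sum_{g:\,t|_g\ne t'|_g}\sqrt2\,\|w_g\|\le\sum_{v:\,t_v\ne t'_v}\alpha_v .$$

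Talagrand's convex distance inequality [19] states that, under a product measure, $\Pr[A]\Pr[d_{\rm T}(t,A)\ge r]\le e^{-r^2/4}$, where

$$d_{\rm T}(t,A)=\sup_{\alpha\ge0,\ \|\alpha\|\le1}\ \min_{t'\in A}\sum_{v:\,t_v\ne t'_v}\alpha_v .$$

We have shown that $d_{\rm T}(t,A)^2\ge\beta G/(64\Delta d)=\beta p/(64d)$ on $B$. The bound on $\Pr[A]$, and hence the lemma, follows. ∎

The only data of $\pi_t$ that depend on $t$ are the entries of $Q$ joining $s$ to the variables $q_{v,\epsilon,1}$. These variables and $s$ are at distance at least $\ell>L$ from every block variable. Thus the seed and the advice determine the rows of $P$ at the block variables.

For a fixed seed and $J$ bits of advice, this $n\times K$ submatrix has at most $2^J$ possible column spans. Apply (4), Lemma B.2 and a union bound. Except with probability $2^J(8/\beta)e^{-\beta p/(256d)}$, the block part $z$ of every vector in the span of $P$ satisfies

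$$\|z-\theta Z(t)\|^2\ge\theta^2\beta G/32\qquad\text{for all }\theta\in\mathbb R. \tag{6}$$

The ratio $p/N$ is bounded below in terms of $\beta$ and $L$. So, for suitable $\gamma$ and $N_0$, the exceptional probability is at most $e^{-\gamma N}$ whenever $J\le\gamma N$. We assume (6) from now on.

### B.3 Proof of part i)

Take $\sigma=a/(\ell^2+m)$ and $\tau=(\ell^2+m)/\ell$. These satisfy (5), and $\omega\sigma=a/(\ell\Delta)$.

First we bound the true optimum. Consider the feasible points with $q_{v,\epsilon,r}=s\,\mathbf 1[\epsilon=t_v]$, $z=sZ(t)$ and $x^\circ=0$. The first two terms of $\mathcal S_t$ vanish at these points, and $\omega dG=\tau h$. Hence $F_t=\frac12h(1+\ell+\tau)s^2-hs$, which gives

$$u^*\le-\frac h{2(1+\ell+\tau)}. \tag{7}$$

Now take any feasible point, and put $r_{g,v,\epsilon}=M_{g,v,\epsilon}-s\,\mathbf 1[\epsilon=t_v]$. Telescoping along a path gives

$$r_{g,v,\epsilon}^2\le2(M_{g,v,\epsilon}-q_{v,\epsilon,\ell})^2+2\ell\sum_{j=1}^\ell(q_{v,\epsilon,j}-q_{v,\epsilon,j-1})^2 .$$

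Each point lies in $\Delta$ blocks, so summation yields

$$\mathcal S_t\ge\frac a{2\ell\Delta}\sum_g\sum_{v\in g,\,\epsilon}r_{g,v,\epsilon}^2. \tag{8}$$

The next step uses nonnegativity. Fix $g$, and let $o=\sum_{\lambda\ne t|_g}z_{g,\lambda}$. Every label other than $t|_g$ disagrees with $t$ at some point. Since $z\ge0$, it follows that $o\le\sum_{v\in g}r_{g,v,-t_v}$. For any one point $v_0\in g$, we also have $|z_{g,t|_g}-s|\le|r_{g,v_0,t_{v_0}}|+o$. Thus

$$\|z_g-sZ(t)_g\|_1\le|r_{g,v_0,t_{v_0}}|+2\sum_{v\in g}r_{g,v,-t_v}.$$

By Cauchy–Schwarz, $\|z_g-sZ(t)_g\|^2\le5d\sum_{v\in g,\epsilon}r_{g,v,\epsilon}^2$.

Combine this with (8) and (6). Every feasible point in the span of $P$ satisfies

$$\mathcal S_t\ge\frac a{10d\ell\Delta}\cdot\frac{\beta G}{32}\,s^2=h\Gamma s^2,\qquad\Gamma=\frac{a\beta}{320d^2\ell}.$$

Therefore $u(P,\pi_t)\ge\min_sh(\frac12\Gamma s^2-s)=-h/(2\Gamma)$. With (7),

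$$1-\mathrm{Err}\le\frac{1+\ell+\tau}{\Gamma}\le\frac{960\,d^2(\ell^2+m)}{a\beta}.$$

Substituting $a\ge\kappa/8$, $\ell\le2L$, $m<4d^2/\beta$ and $d=O(\Lambda)$ proves i). ∎

### B.4 Proof of part ii)

Take $\sigma=1$ and $\tau=\sqrt a$. These satisfy (5), because $1\le m\le a$.

We compute the optimum exactly. Given $\zeta>0$, set $\eta_\ell=2\zeta$ and $f_{\ell+1}=\sqrt a\,\zeta$. For $r=\ell,\dots,1$, define

$$f_r=f_{r+1}+\eta_r,\qquad\eta_{r-1}=\eta_r+f_r/a .$$

All these numbers are positive multiples of $\zeta$. Choose $\zeta$ so that $\eta_0+f_1=1$. We claim that the minimizer is

$$s=\eta_0,\qquad q_{v,\epsilon,r}=\eta_r\mathbf 1[\epsilon=t_v],\qquad z=\zeta Z(t),\qquad x^\circ=0 .$$

The partial derivatives of $F_t$ at this point are listed below.

| Variable | Partial derivative |
|---|---|
| $s$ | $h(\eta_0+f_1-1)=0$ |
| $q_{v,t_v,r}$ | $\eta_r-f_r+f_{r+1}=0$ |
| $q_{v,-t_v,r}$ and padding | $0$ |
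| $z_{g,\lambda}$, where $\lambda$ agrees with $t$ at all $d$ points | $\omega(\zeta-d\zeta+(d-1)\zeta)=0$ |
| $z_{g,\lambda}$, where $\lambda$ agrees with $t$ at $j<d$ points | $\omega(d-1-j)\zeta\ge0$ |

The variables in the last row are zero, so the optimality conditions hold. In particular, $R=h\eta_0$.

Put $\psi_r=\eta_r+f_{r+1}/\sqrt a$. Then $\psi_\ell=3\zeta$, and

$$\psi_{r-1}=\eta_r+(f_{r+1}+\eta_r)\Big(\frac1a+\frac1{\sqrt a}\Big)\le\Big(1+\frac2{\sqrt a}\Big)\psi_r .$$

Since $\eta_0\le\psi_0$ and $1=\eta_0+f_1\le\sqrt a\,\psi_0$, we obtain

$$R\le h\sqrt a\,\psi_0^2\le9h\sqrt a\,\zeta^2e^{4\ell/\sqrt a}.$$

Let $x$ be the best feasible point in the span of $P$. Using (1), $Q\succeq I$, (6) and $\omega G=\sqrt a\,p$,

$$\mathrm{Err}\ge\frac{\|x-x^*\|^2}R\ge\frac{\omega\zeta^2\beta G}{32R}\ge\frac\beta{288d}\,e^{-4\ell/\sqrt a}.$$

This proves ii). ∎

## Appendix C: Proof of Proposition 4.6

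We use a Gaussian range finder [22] with a Chebyshev filter. Cover $[1,\kappa]$ by the $\nu$ intervals $[\kappa^{(j-1)/\nu},\kappa^{j/\nu}]$. One of them contains at least $N/\nu$ eigenvalues of $Q$, and the advice names it.

Let $r$ be the degree-$L$ Chebyshev polynomial of that interval, scaled so that $r(0)=1$. On the interval,

$$|r|\le2\Big(\frac{\kappa^{1/(2\nu)}-1}{\kappa^{1/(2\nu)}+1}\Big)^L\le\eta:=2\exp\big(-2L\kappa^{-1/(2\nu)}\big).$$

Let $\Omega$ be an $N\times(K-1)$ standard Gaussian matrix, and set

$$P=\big[(I-r(Q))x^*,\ \ r(Q)\Omega\big].$$

Since $x^*=-Q^{-1}c$ and $r(0)=1$, the first column is a polynomial of degree $L-1$ in $Q$ applied to $c$. So the generator has depth $L$.

Work in an orthonormal eigenbasis of $Q$. Let subscript 1 denote the $k$ coordinates whose eigenvalues lie outside the interval, and subscript 2 the others. Take $y=\Omega_1^+x_1^*$, so that $\Omega_1y=x_1^*$ almost surely, with $y=0$ if $k=0$.

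We have $K-k-2\ge(N-k)/2>0$. The mean of the inverse Wishart distribution gives $\mathbb E\|y\|^2=\|x_1^*\|^2/(K-k-2)$. Since $\Omega_2$ is independent of $y$,

$$\mathbb E\|x^*-\Omega y\|^2=\|x_2^*\|^2+(N-k)\,\mathbb E\|y\|^2\le2\|x^*\|^2 .$$

The point $x=(I-r(Q))x^*+r(Q)\Omega y$ lies in the span of $P$, and $x^*-x=r(Q)(x^*-\Omega y)$. The vector $x^*-\Omega y$ has no component outside the chosen interval. Hence

$$\mathbb E\,\mathrm{Err}\le\frac{\mathbb E\|x-x^*\|_Q^2}{\|x^*\|_Q^2}\le2\kappa\eta^2,$$

which is the claimed bound. ∎
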